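# Time-Scale Mechanism for the Three-Stage Odor Response of Spiking Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of the insect antennal lobe respond to an odor with collective oscillations, then silence, then slow firing. Pyzza, Newhall, Kovačič, Zhou and Cai attributed this scenario to the synaptic time scales. We prove it for their conductance-based, Poisson-driven integrate-and-fire model, in the limit in which the slow inhibitory time $\sigma$ grows while the finite network and the peak slow conductance per spike stay fixed. Suppose first that all excitatory neurons are driven and that every driven neuron is inhibited by a driven interneuron. Then, for all weights and every fixed input rate, the initial firing ends in a silence of length $(\frac12+o(1))\sigma\log\sigma$. No such silence occurs if the slow inhibition rises instantaneously. Suppose next that the input rate grows like $\sigma^\chi$, that excitation is fast enough, that the interneurons are subthreshold, and that one of two recruitment conditions holds, one for weak odors and one for odors of any strength. Then all three stages occur, and the spikes form synchronous volleys of one odor-determined assembly. After the silence, the volleys come in clusters whose limiting law we determine. For $\chi>2$, barring resonances, they settle into a periodic rhythm. For $0<\chi<2$ they stay random although the noise vanishes. The size of a cluster is then distributed as the number of independent uniform variables whose sum first exceeds the speed at which the inhibition crosses threshold.

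## 1. Introduction

The antennal lobe, where an insect first processes an odor, consists of excitatory projection neurons (PNs) and inhibitory local neurons (LNs). In the locust, an odor evokes network oscillations near 20 Hz and slower changes in firing [2, 3], both of which appear in detailed simulations [4, 5]. Pyzza et al. [1] described this response as a three-stage scenario of oscillation, quiescence, and slow firing. They hypothesized that it results from the time scales of fast excitation, fast inhibition, and slow inhibition, and is insensitive to other details.

Their evidence came from simulations of integrate-and-fire (I&F) networks and from a firing-rate model, in which the scenario appears as a slow passage through a saddle-node-on-an-invariant-circle (SNIC) bifurcation. As they point out, the rate model is heuristic and is not a limit of the I&F model. This leaves two questions. When must the spiking network behave in this way? What law governs its passage through the bifurcation?

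We study both questions in the I&F network itself. We keep the network fixed and lengthen the slow inhibitory response without changing its height. The argument has three steps.

In the first step, we show that quiescence requires only an inhibitory connectivity condition. Its leading-order length does not depend on the weights, the odor, or the noise level. It depends on the decay time of the slow response and on how that response begins to rise (Theorem 1).

In the second step, we assume fast excitation, mean-driven input, subthreshold LNs, and a recruitment condition. We show that the network fires in volleys of a single assembly. The first stage contains of order $\sqrt\sigma$ volleys, which are nearly periodic under explicit inequalities among the fast time scales (Theorem 2). This proves temporal binding in the sense of [1, 5].

In the third step, under the same assumptions, we determine the final stage (Theorem 3). The slow conductance rebounds repeatedly from the firing threshold, and each rebound produces a cluster of volleys. There are two limiting laws, one deterministic and one random. The random law holds for noise that vanishes at any of a range of rates, and does not depend on that rate. Thus the mean-driven limit and the slow-inhibition limit do not commute.

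Several ingredients come from earlier work. Rhythms of coupled excitatory and inhibitory cells were analyzed by Börgers and Kopell [6]. Chow et al. [7] obtained logarithmic period formulas for synchronized inhibitory networks. Synchronization by excitatory cascades appears in Mirollo and Strogatz [8] and, with Poisson input, in Newhall et al. [9]. Our cascades are a weighted form of bootstrap percolation, applied to neurons in [10]. Fast-synapse limits can depend on the order of excitation and inhibition [11]; here excitation acts first. The classical theory of slow passage through a SNIC is that of Ermentrout and Kopell [12]. Hitczenko and Medvedev [13] derived asymptotically geometric burst sizes for bursting induced by small noise. Exponential firing hazards are familiar from escape-noise models [14] and self-correcting point processes [15], whereas we derive the hazard from the network. To our knowledge, neither the three-stage scenario nor the laws below have previously been proved for a spiking network.

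Section 2 sets up the model and its slow reduction. Section 3 states the results, and Section 4 discusses their scope. Appendix A treats quiescence, Appendix B the volleys, and Appendix C the passage through threshold.

## 2. Methods

### 2.1. Integrate-and-Fire Model

We use the model of [1] with $N$ neurons, at least one of them a PN. Time is measured in membrane time constants. Between spikes,

$$\dot v_i=-v_i-(I_i+g_i^E)(v_i-\varepsilon_E)-g_i^F(v_i-\varepsilon_F)-g_i^S(v_i-\varepsilon_S),\tag{1}$$

where $\varepsilon_S<\varepsilon_F<0<1<\varepsilon_E$. On reaching $1$, a neuron fires and is held at $0$ for a refractory time $r>0$. Write

$$\Delta_E=\varepsilon_E-1,\qquad \Delta_F=1-\varepsilon_F,\qquad \Delta_S=1-\varepsilon_S.$$

A spike of neuron $j$ at time $t'$ adds $S^P_{ij}\alpha_P(t-t')$ to $g_i^P(t)$, for $P=E,F,S$. The responses vanish for $t\le0$, and for $t>0$ they are

$$\alpha_P(t)=\frac{t\,e^{-t/\sigma_P}}{\sigma_P^2}\quad(P=E,F),\qquad \alpha_S(t)=\eta(t/\sigma),\qquad \eta(s)=\frac{e^{-s}-e^{-\beta s}}{\beta-1}.\tag{2}$$

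Here $\beta>1$ is the ratio of the slow decay time $\sigma$ to the slow rise time. The weights are nonnegative. Only PNs have outgoing weights $S^E$, and only LNs have outgoing weights $S^F,S^S$. As in [1], the inhibitory receptors are colocalized: $S^F_{ij}>0$ exactly when $S^S_{ij}>0$.

In [1] the slow response has unit area, and equals $(\beta/\sigma)\alpha_S$. We absorb the factor $\beta/\sigma$ into the weights. This gives the same model at each $\sigma$, but it means that the limit $\sigma\to\infty$ preserves the peak slow conductance per spike.

Each neuron receives at most two independent Poisson trains, representing the background and the odor. Their rates are fixed multiples of $\nu$ and their strengths are fixed multiples of $1/\nu$. Let $b_i$ be the mean input and $M_i(t)$ the cumulative input minus $b_it$. Starting the external conductance at its mean, we have

$$I_i=b_i+\xi_i\ge0,\qquad \xi_i(t)=\int_0^t\alpha_E(t-s)\,dM_i(s).$$

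The value $\nu=\infty$ means $I_i\equiv b_i$. A neuron is *driven* if $b_i>0$. There are no spikes before time $0$, and the initial potentials are fixed numbers in $[\varepsilon_S,1)$.

"With high probability" (whp) means with probability tending to one as $\sigma\to\infty$. Positive constants $c,C$ do not depend on $\sigma$, and $f\asymp g$ means $cg\le f\le Cg$.

### 2.2. Diagnostic Tools

Under its mean drive, neuron $i$ relaxes toward $V_i=b_i\varepsilon_E/(1+b_i)$. We call the members of $L=\{i:V_i>1\}$ the *leaders*. Except in Theorem 1, we assume that $L$ is nonempty and contains only PNs, that no $V_i$ equals $1$, and that $v_i(0)\le V_i$.

An instantaneous excitatory pulse fires a neuron at potential $z$ if its area exceeds

$$q(z)=\log\frac{\varepsilon_E-z}{\varepsilon_E-1}.$$

Given potentials $z=(z_k)$, the *cascade* $\mathcal C(i,z)$ is built from $\{i\}$ by repeatedly adding any neuron $k$ whose total excitatory weight from the current set exceeds $q(z_k)$.

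For a set $A$, put $W_i^P=\sum_{j\in A}S^P_{ij}$. We call $A$ an *assembly* if $W_i^S>0$ for every leader and one of the following recruitment conditions holds.

**(W) Weak odor.** With $z_k=\min(V_k,1)$, we have $\mathcal C(i,z)=A$ for every $i\in L$, and $W_k^E\ne q(z_k)$ for $k\notin A$. Moreover, $V_i\le1+\mu$ on $L$. Here $\mu>0$ is a small constant, chosen in Appendix B independently of $\sigma_E$, $\sigma$, $\nu$ and the leaders' drives.

**(R) Odor of any strength.** Call two leaders *twins* if they have the same $b$, $W^F$, $W^S$ and initial potential. Put $z^{(i)}_k=1$ if $k$ is a twin of $i$, and $z_k^{(i)}=\varepsilon_S$ otherwise. Then $\mathcal C(i,z^{(i)})=A$ for every $i\in L$, and $\varepsilon_EW_k^E<(1-e^{-r})(1-V_k)$ for $k\notin A$.

Since $q(1)=0$, the cascades in (W) agree whenever the excitatory graph on $L$ is strongly connected, whatever its weights. Condition (R) covers the all-to-all, white-odor network of [1] with suprathreshold PNs started at a common potential and subthreshold LNs. The only further requirement on its positive weights is that the total excitatory weight onto each LN exceed $q(\varepsilon_S)$.

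A *volley* starting at $t_n$ consists of exactly one spike of each neuron of $A$ in $[t_n,t_n+d]$, the first at $t_n$. Its width is $d=C_0\sigma_E$, with $C_0$ independent of $\sigma_E$. After the quiescent period, we group consecutive volleys into one *cluster* if they are less than $\sigma/\log\sigma$ apart.

### 2.3. Reduced Slow Model

Volleys at times $t_n$ define the effective slow conductance

$$G(t)=\sum_n\eta\big((t-t_n)/\sigma\big),$$

so that $g_i^S\approx W_i^SG$. The thresholds of the leaders and of the network are

$$\theta_i=\frac{\Delta_Eb_i-1}{\Delta_SW_i^S},\qquad \theta=\max_{i\in L}\theta_i.$$

Let $L_*=\{i\in L:\theta_i=\theta\}$, and set

$$\gamma_i=1+b_i+W_i^S\theta,\qquad \tau_i=\max(\sigma_F,1/\gamma_i),\qquad \tau_*=\min_{i\in L_*}\tau_i.$$

In the slow time $t/\sigma$, each volley increases $G'$ by $1$, and between volleys

$$G''+(1+\beta)G'+\beta G=0.\tag{3}$$

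A solution leaving $G=\theta$ with slope $w>0$ returns to that level after a time $D(w)$, with slope $-R(w)$. If $G$ arrives with slope $-u_k$ and triggers $n_k$ volleys, it leaves with slope $n_k-u_k$. We therefore define

$$u_1=\theta,\qquad u_{k+1}=R(n_k-u_k),\qquad D_k=D(n_k-u_k).\tag{4}$$

We will close this recursion by one of two rules:

$$n_k=\max\{1,\lfloor2u_k\rfloor\},\tag{5}$$

$$n_k=\min\{n:\ U_{k,1}+\dots+U_{k,n}>u_k\},\tag{6}$$

where the $U_{k,j}$ are independent and uniform on $[0,1]$. Both rules give $n_k>u_k$.

## 3. Results

### 3.1. Quiescence

To isolate the cause of the silence, we allow any slow response satisfying

$$\eta(s)\asymp\min(s,1)^p\,e^{-s}\qquad(s>0).$$

The response (2) has $p=1$. An instantaneous rise has $p=0$.

**Theorem 1.** *Suppose that every PN is driven and that every driven neuron receives a slow synapse from a driven LN. Fix $\nu<\infty$ and all other parameters except $\sigma$.*

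*(a) Let $p>0$ and $m=\sigma^{p/(p+1)}$. Whp, every driven neuron fires at least $cm$ times in $[0,m]$, and the first spike in the network after time $Cm(\log\sigma)^{1/p}$ occurs at time*

$$\frac{p}{p+1}\,\sigma\log\sigma+O(\sigma\log\log\sigma).$$

*(b) Let $p=0$. Whp, every silent interval in $[0,\sigma^2]$ has length at most $C\sigma\log\log\sigma$.*

Thus a silence of order $\sigma\log\sigma$ occurs exactly when the slow response rises gradually, in the sense that $p>0$. No condition on the sizes of the weights is needed.

### 3.2. Collective Oscillations and Temporal Binding

From now on, $\eta$ is given by (2).

For $0\le G<\theta$, release each leader from $0$ at time $r$, with

$$I_i=b_i,\qquad g_i^E=0,\qquad g_i^F=W_i^F\alpha_F(t),\qquad g_i^S=W_i^SG.$$

Let $T(G)$ be the first time at which one of them reaches threshold. Let $T_0\le T(G)$ be the corresponding time without either inhibition, and put

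$$\bar\lambda=\sum_{k\ge0}(1+kT_0/r)\,e^{-kT_0/\sigma_F}.$$

**Theorem 2.** *Let $A$ be an assembly, let $\sigma_E$ be fixed and sufficiently small, and let $\nu=\sigma^\chi$ with $0<\chi\le\infty$. The following hold whp.*

*(a) Every spike in $[0,\sigma^2]$ belongs to a volley of $A$.*

*(b) There are $n_0\asymp\sqrt\sigma$ volleys in $[0,C\sqrt\sigma]$. The next volley starts at time*

$$\sigma\log\frac{n_0}{(\beta-1)\theta}+o(\sigma)=\tfrac12\sigma\log\sigma+O(\sigma).$$

*(c) Suppose also that $\sigma_F\le r$ and $T_0\ge r+3\sigma_F$. Given $\kappa>0$, if $\sigma_E$ is small enough, then*

$$1-\kappa\le\frac{t_{n+1}-t_n}{T(G(t_n))}\le\bar\lambda^2+\kappa$$

*for every $n\le n_0$ with $G(t_n)\le\theta-\kappa$.*

For $r=5$ ms and $\sigma_F=4$ ms, as in [1], and $T_0\ge40$ ms, we have $\bar\lambda^2<1.001$.

By part (a), every triplet of PNs in $A$ has binding index $1$ for any coincidence window of half-width greater than $d$. All other PNs are silent. This offers an explanation for the insensitivity to the binding-index threshold observed in [1].

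### 3.3. Bifurcation Mechanism

Freezing the slow conductance exhibits the spiking counterpart of the SNIC. Firing ceases at zero frequency, and the period diverges logarithmically.

**Proposition.** *Let $A$ be an assembly, let $\nu=\infty$, and freeze $g_i^S=W_i^SG$. For sufficiently small $\sigma_E$, the network is silent if $G\ge\theta$. If $0\le G<\theta$, it fires volleys forever. As $G\uparrow\theta$, all intervals between volleys are*

$$(\tau_*+o(1))\log\frac1{\theta-G}.$$

*At $G=\theta$, firing the neurons of $L_*$ from the rest state produces one volley, followed by a return to rest. In contrast, if $\sigma_E>\tau_i$ for some $i\in L_*$ with $W_i^E>0$, no volley at $G=\theta$ is followed by permanent silence.*

We now let the slow conductance evolve again. Let $\hat n_k$ be the number of volleys in the $k$th cluster. Let $\sigma\hat D_k$ be the time from its start to the start of the next cluster.

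**Theorem 3.** *Assume the hypotheses of Theorem 2(a).*

*(a) Let $2<\chi\le\infty$, and define $(u_k,n_k,D_k)$ by (4) and (5). Suppose that no $2u_k$ is an integer greater than $1$; this is automatic if $\theta<1$. Then $(\hat n_k,\hat D_k)\to(n_k,D_k)$ in probability for every $k$. Moreover, $n_k=1$ for all large $k$, and $D_k$ converges to a period $D_*$ satisfying*

$$\frac1{e^{D_*}-1}-\frac1{e^{\beta D_*}-1}=(\beta-1)\theta.\tag{7}$$

*(b) Let $0<\chi<2$. Then $(\hat n_k,\hat D_k)_{k\ge1}$ converges in finite-dimensional distributions to the sequence $(n_k,D_k)_{k\ge1}$ defined by (4) and (6). The sequence $(n_k)$ is almost surely unbounded, and so is not eventually periodic.*

Both limits depend on the network and the odor only through $\theta$ and $\beta$. In case (b), if $u_k\le1$, then

$$\mathbb P(n_k>n\mid u_k)=u_k^n/n!,$$

so the conditional mean size of the cluster is $e^{u_k}$.

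## 4. Discussion

The results assign a role to each time scale proposed in [1]. Fast excitation recruits the assembly before inhibition takes effect. Fast inhibition and membrane recovery set the interval between volleys. The gradual rise of slow inhibition lets spikes accumulate before they are opposed, which causes the long silence. Its decay then sets the pace of the third stage.

The third stage is far more sensitive to noise than the first. Fluctuations of size $\nu^{-1/2}$ leave the initial rhythm intact. Once they are polynomially larger than $1/\sigma$, however, they decide how many volleys each return to threshold produces. A model with constant drive misses this effect.

The theorems have definite limits. They concern a fixed finite network, and their constants are not uniform in $N$. We do not claim that the numerical parameters of [1] satisfy our smallness conditions. We have not treated $\chi=2$, the resonant cases of Theorem 3(a), or the limit in which the area of the slow response stays fixed. Finally, our third stage involves one assembly. Slow patterns in which different assemblies take turns would require a version of (4) with several thresholds, and remain open.

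## Appendix A. Derivation of the Quiescence Law

Refractoriness gives $g_i^E,g_i^F\le C$. Whp, each input train has at most $\log\sigma$ arrivals in every unit interval of $[0,\sigma^2]$, so $I_i\le C\log\sigma$ there. A spike requires $\dot v_i\ge0$ at threshold, that is,

$$\Delta_E(I_i+g_i^E)\ge1+\Delta_Fg_i^F+\Delta_Sg_i^S.\tag{8}$$

Hence a neuron can fire only when $g_i^S\le C\log\sigma$. Also, an undriven neuron, which is necessarily an LN, can fire only within a bounded time after a PN spike.

Divide time into blocks of length $r+3$. Call a block *good* for a driven neuron if one specified input train has at least $K'$ arrivals in the block's first unit of time. Given $K$, we can choose $K'$ so that the neuron fires in every good block on which $g_i^S\le K$. Indeed, otherwise it is not refractory during the last unit of the block. There $\dot v_i\ge cK'-C(1+K)$, which forces a spike when $K'$ is large.

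Blocks are good independently, with a fixed positive probability. Thus, whp, every interval of length $\sigma$ in $[0,\sigma^2]$ contains a good block for each driven neuron. When $p>0$, a fixed positive fraction of the blocks in $[0,m]$ are also good.

*Proof of Theorem 1(a).* On $[0,m]$ we have $g_i^S\le Cm(m/\sigma)^p=C$. Each driven neuron therefore fires at least $cm$ times. By the connectivity assumption, each driven neuron then has

$$g_i^S(t)\ge cm\min(t/\sigma,1)^p\,e^{-t/\sigma}\qquad(t\ge2m).$$

Put $m_1=C_1m(\log\sigma)^{1/p}$, with $C_1$ large. The lower bound rules out spikes of driven neurons from time $m_1/2$ until time $\sigma(\log m-\log\log\sigma-C)$. Undriven neurons stop firing before $m_1$.

Each neuron has fired at most $Cm_1$ times by then. Until the next spike, therefore, $g_i^S(t)\le Cm_1e^{-t/\sigma}$, which is bounded for $t\ge\sigma\log m_1$. A good block forces a spike by time $\sigma\log m_1+\sigma$. These two bounds on the next spike time prove (a). ∎

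*Proof of Theorem 1(b).* Consider a silent interval starting at $s$. If there has been no earlier spike, then $g^S=0$ and its length is at most $\sigma$. Otherwise, let $t'$ be the last earlier spike of a driven neuron, say $i$. Only boundedly many spikes occur in $[t',s]$, and $g_i^S(t')\le C\log\sigma$. Since $\eta(s)\asymp e^{-s}$, throughout the silence we have

$$g_i^S(t)\le C(\log\sigma)\,e^{-(t-s)/\sigma}.$$

This is bounded after a time $\sigma\log\log\sigma$. A good block ends the silence within a further time $\sigma$. ∎

## Appendix B. Volleys and the First Two Stages

### B.1. Basic Estimates

Put $\delta=\nu^{-1/2}\log\sigma$. By Bernstein's maximal inequality, whp each $M_i$ oscillates by at most $C\sqrt{\log\sigma/\nu}$ on every unit interval of $[0,2\sigma^2]$. Let $\phi$ be a fixed smooth kernel such that $\phi$ and $\phi'$ decay exponentially. Integration by parts gives, for large $\sigma$,

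$$\Big|\int_0^{t'}\phi(t-s)\,dM_i(s)\Big|\le\delta e^{-c(t-t')}\qquad(t'\le t\le2\sigma^2).\tag{9}$$

In particular, $|\xi_i|\le\delta$. We work on this event. In the rest of B.1 and in B.2, constants are also independent of small $\sigma_E$ and $\mu$. Terms $o(1)$ refer to $\sigma\to\infty$ and are uniform in $n$.

Assume inductively that the spikes before $t_n+r$ form $n$ volleys, starting at least $r$ apart, and that $G(t_n)\le\theta+1$. Let $t_{n+1}$ be the next spike time. For $n=0$, start at time $0$ with no recurrent conductances.

On $[t_n+r,t_{n+1}]$, provided $d\le r/2$, the kernels (2) give

$$g_k^E\le\epsilon\,e^{-(t-t_n)/\sigma_F}\quad\text{for all }k,\qquad g_i^F\asymp(t-t_n)e^{-(t-t_n)/\sigma_F}\quad\text{for }i\in L,\tag{10}$$

where $\epsilon\to0$ as $\sigma_E\to0$. Hence $\Delta_Eg_i^E\le\frac12\Delta_Fg_i^F$ for leaders.

Define $H(t)=\sum_{t_j<t}e^{-(t-t_j)/\sigma}$, so that $H=\sigma\dot G+\beta G$. Then

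$$|\dot G|\le\frac{CH}\sigma,\qquad |g_i^S-W_i^SG|\le\frac{CdH}\sigma,\qquad H\le C\min\{\sigma,\sqrt\sigma\,(1+G)\}.\tag{11}$$

The first two bounds follow from $|\eta'(s)|\le Ce^{-s}$. For the last, at most $C\sqrt\sigma$ volleys have age below $\sqrt\sigma$, and each older one satisfies $e^{-s}\le C\sqrt\sigma\,\eta(s)$. In particular, $1+G$ changes by a factor $1+o(1)$ over any bounded time.

The deficit $y_i=1-v_i$ of a nonrefractory leader satisfies

$$\dot y_i=-\Gamma_iy_i+\Delta_SW_i^S(G-\theta_i)+(\Delta_Fg_i^F-\Delta_Eg_i^E)-\Delta_E\xi_i+O(H/\sigma),\tag{12}$$

where $\Gamma_i=1+I_i+g_i^E+g_i^F+g_i^S$.

By (8) and (10), the neuron $i$ that fires at $t_{n+1}$ must be a leader. Since $y_i=0$ and $\dot y_i\le0$ at that time,

$$G(t_{n+1})\le\theta_i+C(\delta+H/\sigma).\tag{13}$$

Together with (11), this gives $G(t_{n+1})\le\theta+o(1)$. A leader needs a time at least $c$ to rise from reset to threshold. Thus, if $d<c$, no neuron is refractory at $t_{n+1}$.

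### B.2. Proof of Theorem 2(a)

Use the potentials $z$ from (W), or $z=z^{(i)}$ from (R). We first show that, for any prescribed $\kappa_0>0$, the small parameters can be chosen so that

$$v_k(t_{n+1})\ge z_k-\kappa_0\qquad(k\in A).\tag{14}$$

*Case (R).* Only twins $k$ of $i$ need consideration, since always $v_k\ge\varepsilon_S$. At time $t_n+r+d$, both $v_k$ and $v_i$ are $O(d)$. For $n=0$, they agree initially. By (10), (11), and the equality of their inhibitory weights, their conductances thereafter differ by at most $C(d+\epsilon+\delta)$. The difference $v_k-v_i$ obeys a linear equation with damping at least $1$. Hence it stays below $C(d+\epsilon+\delta)$ in absolute value, which proves (14).

*Case (W).* Here $\theta\le C\mu$. Fix a large $K$. On any bounded interval after release, (12) gives, for every leader,

$$\dot y\ge-Cy-C\mu-o(1).$$

The deficit starts at $1$, or at its fixed positive initial value. If $\mu$ is small enough in terms of $K$, at least $2K$ time units therefore elapse between the last release, or time $0$, and $t_{n+1}$.

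During the last $K$ of these units, $g_k^E+g_k^F\le Ce^{-cK}$. By (11) and (13), also $g_k^S\le C\mu+o(1)$. Equation (1) now yields

$$|v_k(t_{n+1})-z_k|\le C(e^{-cK}+\mu)+o(1)\qquad\text{for all }k.\tag{15}$$

Choosing $K$ and then $\mu$ proves (14).

*Recruitment.* Put $q_k=q(v_k)$. During $[t_{n+1},t_{n+1}+r)$ the inhibitory conductances are bounded. Until neuron $k$ fires, (1) therefore gives

$$\dot q_k\le-g_k^E+C.$$

List $A$ in the order in which the cascade adds its members, beginning with $i$. The finitely many strict inequalities defining the cascades have a common margin $3\omega_0>0$. Choose $\kappa_0$ so that (14) implies $q_k(t_{n+1})\le q(z_k)+\omega_0$. Choose $K_0$, independently of $\sigma_E$, so that

$$\max_kW_k^E\int_{K_0\sigma_E}^\infty\alpha_E\le\omega_0.$$

Set $d=NK_0\sigma_E$, and take $\sigma_E$ small enough that $Cd<\omega_0$.

Suppose the first $j-1$ neurons in the list have fired by $t_{n+1}+(j-2)K_0\sigma_E$. After a further time $K_0\sigma_E$, they have delivered excitatory area at least $q(z_k)+2\omega_0$ to the $j$th neuron $k$. It must have fired by then, since otherwise $q_k$ would be negative. Thus all of $A$ fires within time $d$. None can fire again before $t_{n+1}+r$.

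*Exclusion of other neurons.* Suppose that $k\notin A$ is the first outside neuron to fire in this interval.

In case (W), we have $W_k^E<q(V_k)$. Whenever $v_k\ge V_k$, Eq. (1) gives $\dot q_k\ge-g_k^E-\delta$. The excitatory area received during the interval is at most $W_k^E+C\epsilon$. By (15), $q_k$ stays positive if the small parameters are small enough. This is a contradiction.

In case (R), comparison in (1), using $v_k(0)\le V_k$, gives

$$(v_k(t)-V_k)^+\le\varepsilon_E\int_0^te^{-(t-s)}\big(\delta+g_k^E(s)\big)\,ds\le\varepsilon_E\Big(\delta+\frac{W_k^E}{1-e^{-r}}\Big).$$

The last step uses the spacing of at least $r$ between spikes of each presynaptic neuron. The right side is less than $1-V_k$, again a contradiction. This completes the induction. ∎

### B.3. Proof of Theorem 2(b)

For each fixed $x>0$, there is a constant $C(x)$ such that a volley starts in every interval of length $C(x)$ on which $G\le\theta-x$. Indeed, without a new volley, the fast term in (12) becomes small after a bounded time. A neuron of $L_*$ then has $\dot y_i\le-cx$ until it fires.

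Since $G(t)\le Ct(1+t)/\sigma$, we have $G\le\theta/2$ on $[0,c_1\sqrt\sigma]$ for a small $c_1$. This interval therefore contains at least $c\sqrt\sigma$ volleys. They alone give

$$G(t)\ge c\sqrt\sigma\min(t/\sigma,1)e^{-t/\sigma}\qquad(t\ge2c_1\sqrt\sigma).$$

This exceeds $\theta+1$ on $[C\sqrt\sigma,\frac12\sigma\log\sigma-C\sigma]$, where (13) excludes volleys. Hence $n_0\asymp\sqrt\sigma$.

For $t\ge\sigma$, and until the next volley, $G(t)=(1+o(1))n_0\eta(t/\sigma)$. By (13) and the first paragraph, that volley starts when $G=\theta+o(1)$. Solving for $t$ proves (b). At this time the terms containing $e^{-\beta t/\sigma}$ are negligible, so

$$\sigma\dot G=-\theta+o(1).\tag{16}$$

∎

### B.4. Proof of Theorem 2(c)

Fix $G$ and a leader with $\theta_i>G$. In the problem defining $T(G)$, replace its fast conductance $g=W_i^F\alpha_F$ by $\lambda g$, with $\lambda\ge1$. Let $T_\lambda$ be its firing time. We claim that

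$$T_\lambda-r\le\lambda^2(T_1-r).\tag{17}$$

The variable $\psi=v_i-\varepsilon_F$ obeys $\dot\psi=B-\Gamma\psi$. Here $B>0$ is constant, $\Gamma=1+b_i+W_i^SG+\lambda g$, and $\psi(r)>0$. With $\mathcal E(t)=\exp\int_r^t\Gamma$, the function $\psi\mathcal E$ is positive and increasing. Since $\sigma_F\le r$,

$$\frac{d}{dt}(\dot\psi\mathcal E)=-\lambda\dot g\,\psi\mathcal E>0\qquad(t>r).$$

Thus $\dot\psi$ changes sign at most once, from negative to positive, and the threshold crossing is transverse.

Put $J=-\lambda\,\partial_\lambda\psi$. Then $\dot J=-\Gamma J+\lambda g\psi$ and $J(r)=0$, so $J\ge0$. Moreover, $\lambda\,dT_\lambda/d\lambda=J/\dot\psi$, evaluated at $T_\lambda$. Direct differentiation gives

$$\frac d{dt}\Big[\big(2(t-r)\dot\psi-J\big)\mathcal E\Big]=2\dot\psi\,\mathcal E+\lambda\big[-2(t-r)\dot g-g\big]\psi\mathcal E.\tag{18}$$

The bracket on the right also changes sign at most once, from negative to positive. Its integral over $[r,T_\lambda]$ is $\int_r^{T_\lambda}g-2(T_\lambda-r)g(T_\lambda)$. This is nonnegative, because $x=(T_\lambda-r)/\sigma_F\ge3$ and

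$$\frac{\int_r^{T_\lambda}g}{\sigma_F\,g(T_\lambda)}\ge\int_0^x\Big(1-\frac s{x+1}\Big)e^s\,ds=\frac{2e^x-x-2}{x+1}\ge2x.$$

The integral of $\dot\psi$ is $1$. A function with this sign pattern and nonnegative integral keeps a nonnegative integral when multiplied by a positive increasing weight. Integrating (18) thus gives $\lambda\,dT_\lambda/d\lambda\le2(T_\lambda-r)$, which proves (17).

Return to the network. In this paragraph, $o(1)$ means that $\sigma\to\infty$ and then $\sigma_E\to0$. Comparison with uninhibited leaders shows that all intervals between volleys are at least $T_0-o(1)$. For $t\ge r$,

$$\frac{\alpha_F(t+s)}{\alpha_F(t)}\le(1+s/r)e^{-s/\sigma_F},$$

and the right side decreases in $s$. The accumulated fast inhibition therefore lies between $1-o(1)$ and $\bar\lambda+o(1)$ times $W_i^F\alpha_F(t-t_n)$. On bounded intervals after $t_n+r$, the release times and the other conductances differ by $o(1)$ from those defining $T(G(t_n))$.

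Pass to any subsequence along which $G(t_n)$ converges to some $G\in[0,\theta-\kappa]$. By (12), leaders with $\theta_i\le G$ cannot fire within a bounded time. For the others, comparison and transversality place the firing time between $T_1-o(1)$ and $T_{\bar\lambda}+o(1)$. Taking the minimum over leaders and applying (17) proves (c). ∎

## Appendix C. Passage Through the Threshold

### C.1. The Return Map

The quantities $G'+G$ and $G'+\beta G$ decay at rates $\beta$ and $1$ under (3). Thus

$$\theta-R=(\theta+w)e^{-\beta D},\qquad \beta\theta-R=(\beta\theta+w)e^{-D}.\tag{19}$$

In particular, $R<\theta$. While $G>\theta$, the function $Q=(G')^2+\beta(G^2-\theta^2)$ satisfies

$$Q'=-2(1+\beta)(G')^2>-2(1+\beta)Q.$$

It follows that $we^{-(1+\beta)D}<R<w$. Differentiating (19) gives $R'=we^{-(1+\beta)D}/R$. Hence $0<R'<1$, and $R$ extends continuously by $R(0)=0$.

Under rule (5), if $u_k\ge1$, then

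$$u_{k+1}\le R(u_k)\le u_k-(1-R(1)).$$

Eventually, therefore, $u_k<1$. From then on, $n_k=1$ and $u_{k+1}=R(1-u_k)$. This map strictly decreases distances on the compact interval $[0,1]$, so all its orbits converge to its unique fixed point. Substituting that point into (19) gives (7).

Under rule (6), $u_k\le\frac12$ implies $u_{k+1}\ge R(\frac12)$. Thus $u_k\ge R(\frac12)$ infinitely often. At each such step, the conditional probability of $n_k>n$ is at least $R(\frac12)^n/n!$. The conditional Borel–Cantelli lemma shows that $(n_k)$ is almost surely unbounded.

### C.2. The Potential Near Threshold

For $i\in L_*$, put

$$a_i=\frac{\Delta_SW_i^S}{\gamma_i},\qquad X_i(t)=\Delta_E\int_0^te^{-\gamma_i(t-s)}\xi_i(s)\,ds.$$

**Lemma.** *Consider an interval starting at $s_0$, after the release of $i$ from volley $n$ and before $t_{n+1}$. Suppose that $H\le C$ and $|G-\theta|\le C\zeta$ there, where $\delta+\sigma^{-1}\le\zeta\to0$. Then*

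$$y_i=a_i(G-\theta)-X_i+\rho_i+O(\zeta^2+\sigma^{-1}).\tag{20}$$

*If $s_0$ is the release time, then $\rho_i>0$ and*

$$\log\rho_i(t)=-\big(\tau_i^{-1}+O(\zeta)\big)(t-t_n)+O\big(\log(2+t-t_n)\big).\tag{21}$$

*If $s_0-t_n\ge c\sigma$, then $|\rho_i(t)|\le Ce^{-(t-s_0)}+C/\sigma$.*

*Proof.* Let $Y=a_i(G-\theta)-X_i$. Then $Y=O(\zeta)$ and $\Gamma_i=\gamma_i+g_i^E+g_i^F+O(\zeta)$. By (11) and (12),

$$\frac d{dt}(y_i-Y)=-\Gamma_i(y_i-Y)+\Phi+O(\zeta^2+\sigma^{-1}),$$

where $\Phi=(\Delta_F-Y)g_i^F-(\Delta_E+Y)g_i^E$. Define

$$\rho_i(t)=(y_i-Y)(s_0)\,e^{-\int_{s_0}^t\Gamma_i}+\int_{s_0}^te^{-\int_s^t\Gamma_i}\Phi(s)\,ds.$$

Since $\Gamma_i\ge1$, Eq. (20) follows.

At release, $y_i-Y=1+O(\zeta)$. By (10), $\Phi(s)\asymp(s-t_n)e^{-(s-t_n)/\sigma_F}$, and $g_i^E+g_i^F$ has bounded integral. These facts give (21). If $s_0-t_n\ge c\sigma$, then $\Phi$ is exponentially small, which gives the last assertion. ∎

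*Proof of the Proposition.* For $G\ge\theta$, Eq. (12) without its noise and error terms gives $\dot y_i\ge-\Gamma_iy_i$ for leaders, both initially and after a volley. No leader can then initiate firing, and neither can any other neuron.

For $G<\theta$, the arguments of B.2 and the first paragraph of B.3 apply with $G$ constant. The lemma applies with $\zeta=\theta-G$, with $X_i=0$, and without the $\sigma^{-1}$ error. It gives $y_i=-a_i\zeta+\rho_i+O(\zeta^2)$. Since only $L_*$ can initiate volleys when $\zeta$ is small, (21) gives the stated interval.

The rest state at $G=\theta$ satisfies (14), and also (15) in case (W). So B.2 gives one volley, and the first paragraph gives the return to rest.

Finally, suppose that $\sigma_E>\tau_i$ and that no spike follows a volley at $G=\theta$. Variation of constants in (12) gives

$$y_i(t)\le Ct^2e^{-t/\tau_i}-ce^{-t/\sigma_E}$$

for large $t$. This is eventually negative, a contradiction. ∎

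### C.3. Reduction to One Cluster

Suppose that, without further volleys, $G$ would descend through $\theta$ at a time $t_\circ$ at least $c\sigma$ after the last volley. Let its slope there be $\sigma\dot G=-u+o(1)$, with $u>0$. By (16), this holds at the end of the quiescent period with $u=\theta$.

Put $\zeta=(\delta+\sigma^{-1})\log^2\sigma$ and consider the window $|t-t_\circ|\le\sigma\zeta$. By (13), there is no volley before $t_\circ-\sigma\zeta/2$. By that time, the lemma gives $\rho_i=O(1/\sigma)$.

After any bounded number $n$ of volleys in the window,

$$\sigma\dot G=n-u+o(1),\qquad |G-\theta|\le C\zeta,\qquad H\le C.\tag{22}$$

The lemma therefore applies. By (13), only members of $L_*$ can initiate these volleys.

We show below that the window contains a finite number $n>u$ of volleys, all within $o(\sigma\zeta)$ of $t_\circ$, with the law (5) or (6). At the end of the window, it follows that $G-\theta\ge c\zeta$. Equation (13) then excludes volleys until the next downward crossing. By (3), that crossing occurs a time $\sigma(D(n-u)+o(1))$ later, with slope $-R(n-u)+o(1)$. Induction over the clusters then proves Theorem 3.

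### C.4. The Case $\chi>2$

Here $\delta=o(1/\sigma)$, and (20) becomes

$$y_i=a_i(G-\theta)+\rho_i+O(1/\sigma).$$

The first volley starts at $t_\circ+O(1)$.

Set $T_*=\tau_*\log\sigma$, and fix a small $\kappa>0$. For a time $(1-\kappa)T_*$ after each volley, (21) gives $\rho_i\gg\zeta$ for every $i\in L_*$. No volley can occur then. After a time $(1+\kappa)T_*$, at least one $\rho_i$ is $o(1/\sigma)$.

Suppose that $n$ volleys have occurred, spaced $(1+o(1))T_*$ apart. At time $T_*$ after the last, (22) gives

$$G-\theta=\frac{T_*}\sigma\big(x_n+o(1)\big),\qquad x_n=\sum_{j=1}^n(j-u)=\frac n2(n+1-2u).$$

The nonresonance assumption ensures that $x_n\ne0$.

If $x_n<0$, another volley follows after a time $(1+o(1))T_*$. If $x_n>0$, then $n>u$ and $G$ is increasing. For small $\kappa$, we then have $G-\theta\ge c\log\sigma/\sigma$ from time $(1-\kappa)T_*$ after the last volley. By (13), there are no further volleys in the window.

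The cluster size is thus the least $n\ge1$ with $n+1>2u$. This is rule (5). ∎

### C.5. The Case $0<\chi<2$

We use two classical results.

First, a unit-rate Poisson process $\mathcal N$ can be coupled to a Brownian motion $B$ so that, almost surely,

$$\sup_{t\le T}|\mathcal N(t)-t-B(t)|=O(\log T).$$

This is the Komlós–Major–Tusnády approximation [16, Section 7.5].

Second, let $Z$ be a centered stationary Gaussian process with $C^1$ paths. Suppose its covariance is $1-\omega^2t^2/2+o(t^2)$ at zero and $o(1/\log t)$ at infinity. Rice's formula gives

$$\mathbb P\big(\max_{[0,T]}Z>h\big)\le\Big(1+\frac{\omega T}{2\pi}\Big)e^{-h^2/2}\qquad(h\ge0).$$

Moreover, $\mathbb P(\max_{[0,T]}Z\le h)\to e^{-a}$ if $h\to\infty$ and $\omega Te^{-h^2/2}/2\pi\to a\in(0,\infty)$ [17, Chapters 7 and 8].

*Gaussian approximation.* We have $X_i(t)=\int_0^t\phi_i(t-s)\,dM_i(s)$, where $\phi_i$ is the convolution of $\Delta_Ee^{-\gamma_it}$ with $\alpha_E$.

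Let $t'$ be the beginning of the window or the start of a volley in it. This is a stopping time, so the subsequent input is independent of the past. Fix any $c_1>0$. By (9), the earlier input contributes $O(\delta\sigma^{-c})$ to $X_i(t)$ once $t-t'\ge c_1\log\sigma$. Apply the Brownian coupling to the subsequent input and integrate by parts. Whp, uniformly for these $t$ in the window,

$$X_i(t)/a_i=\varsigma_iZ_i(t)+O(\delta\sigma^{-c}).\tag{23}$$

Here each $\varsigma_i$ is a fixed positive multiple of $\nu^{-1/2}$. The $Z_i$ are stationary Gaussian moving averages with kernels proportional to $\phi_i$. They are independent of each other and of the past. Their laws do not depend on $\sigma$, and they satisfy the assumptions above, with constants $\omega_i$.

*Rescaling.* Put $\varsigma=\max_{L_*}\varsigma_i$ and $c_0=\sum_{\varsigma_i=\varsigma}\omega_i/2\pi$. Define $h$ and $\ell$ by

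$$\ell=\sigma\varsigma/h,\qquad c_0\ell e^{-h^2/2}=1.$$

Then $h\asymp\sqrt{\log\sigma}$ and $\ell=\sigma^{1-\chi/2+o(1)}$. Use the time $s=t/\ell$, and set

$$x=h\Big(\frac{G-\theta}\varsigma-h\Big),\qquad \widetilde Z=h\Big(\max_{i\in L_*}\frac{\varsigma_iZ_i}\varsigma-h\Big).$$

By (22), $dx/ds=n-u+o(1)$ after $n$ volleys. The errors in (20) and (23) are $o(\varsigma/h)$. Thus, whenever the $\rho_i$ are negligible, a volley starts at the first time that $\widetilde Z\ge x+o(1)$.

For a fixed bounded interval $J$ of $s$-values and a fixed level $x$, the Gaussian results give

$$\mathbb P\big(\max_J\widetilde Z\le x\big)\to\exp(-|J|e^{-x}).\tag{24}$$

Neurons with $\varsigma_i<\varsigma$ contribute nothing, by Rice's bound. The same bound gives, uniformly in large $\sigma$,

$$\mathbb P\big(\max_J\widetilde Z>x\big)\le Ce^{-x}\qquad(|J|=1,\ x\ge0).\tag{25}$$

Truncating the kernels at lag $\log^2\sigma$ changes $\widetilde Z$ uniformly by $o(1)$, whp. Since $\log^2\sigma=o(\ell)$, maxima on disjoint intervals are asymptotically independent.

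Now bound the boundary $x(s)$ above and below by step functions. On bounded intervals, (24) shows that its first crossing has limiting hazard $e^{-x(s)}$. Summing (25) over unit intervals controls the remaining portions, on which $x$ grows at least linearly. This covers both the initial approach to threshold and a final departure from it.

*Restarting after a volley.* Choose $c_1$ small. By (21), $\rho_i\gg\zeta$ for a time $c_1\log\sigma$ after each volley, so no new volley occurs. The fluctuation that triggered the volley has then been forgotten, and (23) applies with fresh Gaussian processes.

Between lags $c_1\log\sigma$ and $\log^2\sigma$, a crossing has probability $o(1)$. Indeed, $x$ is bounded in probability, the interval has length $o(\ell)$, and $\rho_i>0$ can only delay firing. At later lags, $\rho_i$ is negligible.

Applying the first-crossing argument successively, the volley times converge to a point process with hazard $\Lambda=e^{-x}$. After $n$ events,

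$$\frac{d\Lambda}{ds}=(u-n)\Lambda,\qquad \Lambda(-\infty)=0.$$

These volleys lie within $O(\sigma\varsigma h)=o(\sigma\zeta)$ of $t_\circ$, as required in C.3.

*The cluster size.* Construct this process from independent unit exponentials $E_0,E_1,\dots$. The variable $E_j$ is the integrated hazard needed to pass from event $j$ to event $j+1$. If event $n+1$ occurs, the value of $\Lambda$ there is

$$\Lambda_{n+1}=\sum_{j=0}^n(u-j)E_j.$$

If $n\le u$, that event always occurs. If $n>u$, the total hazard remaining after event $n$ is $\Lambda_n/(n-u)$, so event $n+1$ occurs exactly when $\Lambda_{n+1}>0$. The partial sums first increase and then decrease. Positivity of the last therefore implies positivity of all earlier ones. The number $n_*$ of events satisfies

$$\mathbb P(n_*>n)=\mathbb P\left(\frac{\sum_{j=0}^njE_j}{\sum_{j=0}^nE_j}<u\right).$$

The normalized exponentials have the law of the spacings of $n$ independent uniform points $U_1,\dots,U_n$ in $[0,1]$ [18, Section III.3]. Summing $j$ times the $j$th spacing gives $\sum_{j=1}^n(1-U_j)$. Hence

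$$\mathbb P(n_*>n)=\mathbb P(U_1+\dots+U_n<u).$$

This is rule (6). In particular, $u<n_*<\infty$ almost surely, which completes the proof of Theorem 3. ∎

## References

1. P. B. Pyzza, K. A. Newhall, G. Kovačič, D. Zhou, D. Cai, Network mechanism for insect olfaction. *Cogn. Neurodyn.* 15 (2021); arXiv:1908.11865.
2. G. Laurent, H. Davidowitz, Encoding of olfactory information with oscillating neural assemblies. *Science* 265 (1994), 1872–1875.
3. O. Mazor, G. Laurent, Transient dynamics versus fixed points in odor representations by locust antennal lobe projection neurons. *Neuron* 48 (2005), 661–673.
4. M. Bazhenov et al., Model of cellular and network mechanisms for odor-evoked temporal patterning in the locust antennal lobe. *Neuron* 30 (2001), 569–581.
5. M. J. Patel, A. V. Rangan, D. Cai, Coding of odors by temporal binding within a model network of the locust antennal lobe. *Front. Comput. Neurosci.* 7 (2013), 50.
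6. C. Börgers, N. Kopell, Synchronization in networks of excitatory and inhibitory neurons with sparse, random connectivity. *Neural Comput.* 15 (2003), 509–538.
7. C. C. Chow, J. A. White, J. Ritt, N. Kopell, Frequency control in synchronized networks of inhibitory neurons. *J. Comput. Neurosci.* 5 (1998), 407–420.
8. R. E. Mirollo, S. H. Strogatz, Synchronization of pulse-coupled biological oscillators. *SIAM J. Appl. Math.* 50 (1990), 1645–1662.
9. K. A. Newhall, G. Kovačič, P. R. Kramer, D. Cai, Cascade-induced synchrony in stochastically driven neuronal networks. *Phys. Rev. E* 82 (2010), 041903.
10. H. Amini, On bootstrap percolation in living neural networks. arXiv:0910.0627.
11. T. Song, Order-sensitive fast-synapse limits in sparse excitatory-inhibitory threshold-reset networks. arXiv:2608.16701.
12. G. B. Ermentrout, N. Kopell, Parabolic bursting in an excitable system coupled with a slow oscillation. *SIAM J. Appl. Math.* 46 (1986), 233–253.
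13. P. Hitczenko, G. S. Medvedev, Bursting oscillations induced by small noise. *SIAM J. Appl. Math.* 69 (2009); arXiv:0712.4074.
14. H. E. Plesser, W. Gerstner, Noise in integrate-and-fire neurons: from stochastic input to escape rates. *Neural Comput.* 12 (2000), 367–384.
15. V. Isham, M. Westcott, A self-correcting point process. *Stochastic Process. Appl.* 8 (1979), 335–347.
16. S. N. Ethier, T. G. Kurtz, *Markov Processes: Characterization and Convergence*. Wiley, 1986.
17. M. R. Leadbetter, G. Lindgren, H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.
18. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.
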